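# LocalKMeans from a Random Start: An Exponential Speedup from One Extra Local Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

LocalKMeans runs $L$ steps of Lloyd's algorithm on each of $m$ machines and then averages the centers. Existing theory treats the local steps as a loss of accuracy accepted in order to save communication. We show that they can be the reason the algorithm works. Consider a symmetric mixture of two Gaussians in dimension $d$, with any fixed separation and any fixed ratio between $d$ and the number of points per machine. For every $L\ge2$ and every large enough constant $m$, randomly initialized LocalKMeans comes within $\varepsilon$ of the Bayes error in $O(\log d)$ rounds. On the same data, centralized Lloyd's ($L=1$) is still at chance level after $d^{c}$ rounds. The result holds even when no machine could beat chance from its own data. The proof shows that a second local step generates enough noise to keep the labels from freezing, and that the feedback caused by reusing the data has a favorable sign.

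## 1 Introduction

Local steps are a standard way to reduce communication in distributed learning. Each machine iterates on its own data several times before the server averages the results. The usual analysis bounds how far this process drifts from the centralized algorithm.

Vardhan, Zhu, Ghosh and Mazumdar (2025) carried out this analysis for Lloyd's algorithm. Their LocalKMeans converges on Gaussian mixtures from an informative initialization, but their guarantee needs a larger signal-to-noise ratio (SNR) than that of centralized Lloyd's. In their experiments on CIFAR10 embeddings, however, a few local steps *outperformed* the centralized algorithm. A drift bound cannot predict this. It raises the question of whether local steps can achieve something that centralized Lloyd's cannot.

We prove that they can, in the symmetric two-cluster model of that paper. With a random start and a sample size proportional to the dimension, passing from $L=1$ to $L=2$ reduces the number of rounds from at least polynomial in $d$ to logarithmic.

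**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. The standard normal distribution function and density are $\Phi$ and $\phi$. We set $\operatorname{sign}0=1$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, all other parameters being fixed.

### 1.1 Statistical Model

There are $m$ machines with $n$ points each. Point $\nu$ on machine $i$ is
$$\mathbf x_{i,\nu}=z_{i,\nu}\theta^\star+\mathbf w_{i,\nu},\qquad \mathbf w_{i,\nu}\overset{\rm iid}{\sim}\mathcal N(0,I_d).$$
The labels $z_{i,\nu}\in\{\pm1\}$ are fixed and arbitrary, so cluster proportions may differ across machines. We fix $\mu,\gamma>0$ and take $\|\theta^\star\|=\mu$ and $n=\lceil d/\gamma\rceil$. Write $e=\theta^\star/\mu$, and let $X_i\in\mathbb R^{n\times d}$ be the data matrix of machine $i$.

**LocalKMeans:** With centers $\pm\theta$, one Lloyd step on machine $i$ and one round of the algorithm are
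$$T_i(\theta)=\frac1nX_i^\top\operatorname{sign}(X_i\theta),\qquad F=\frac1m\sum_{i=1}^mT_i^{\,L},\qquad \theta^{(t+1)}=\frac{F(\theta^{(t)})}{\|F(\theta^{(t)})\|}.\tag{1}$$
Here $T_i^L$ is the $L$-fold composition. The normalization is only a convenience, since $T_i$ ignores scale. The same data are used in every step.

The *overlap* is $\rho_t=\langle\theta^{(t)},e\rangle$. The *misclustering* is
$$A^{(t)}=\min_{s=\pm1}\frac1{mn}\#\{(i,\nu):\operatorname{sign}\langle\mathbf x_{i,\nu},\theta^{(t)}\rangle\ne s\,z_{i,\nu}\}.$$
Classifying by the true center gives error $\Phi(-\mu)$, which is the Bayes error for uniform labels.

**Baselines:** We use the two baselines of Vardhan et al. *Centralized Lloyd's* is the case $L=1$. In *Lloyd's without aggregation*, each machine iterates $T_i$ alone.

### 1.2 Main Contributions

**Convergence from a random start:** For all $\mu,\gamma,\varepsilon>0$, all $L\ge2$ and all large constant $m$, LocalKMeans reaches error $\Phi(-\mu)+\varepsilon$ within $\log d/(2\log(1+\mu^2))$ rounds and stays there (Theorem 2.3). The total sample size is $O(d)$. We need no informative initialization, sample splitting or injected noise.

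**Comparison to baselines:** Both baselines have error $\frac12-o(1)$ for $d^{c}$ iterations (Proposition 2.4). So the saving is exponential, in rounds and also in the total number of Lloyd steps.

**Proof techniques:** The map (1) is discontinuous and must be followed for order $\log d$ steps, starting from a signal of size $d^{-1/2}$. We do not approximate the whole trajectory. We represent it exactly by a scalar process with data-dependent coefficients, and control only the signs and sizes that the growth of the signal requires.

### 1.3 Related Works

**Clustering with KMeans:** Lu and Zhou (2016) analyze Lloyd's algorithm from an informative start at large SNR. Vardhan et al. (2025) extend this to local steps when the SNR is at least a large multiple of $\max\{1,\sqrt{d/n}\}$. Chaudhuri, Dasgupta and Vattani (2009) allow a random start and any separation, but draw fresh samples in each iteration. For EM with reused data and a random start, Wu and Zhou (2019) use order $d\log^3d$ samples.

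Lederman et al. (2026) show that when the dimension far exceeds the sample size, each point's pull on its own center can make almost every partition a fixed point. Hartigan's rule, which they analyze, and the diagonal deletion of Ndaoud (2022) correct this by changing the update. We leave Lloyd's update unchanged.

**Local steps:** Local SGD is analyzed by Stich (2019) and compared with minibatch SGD by Woodworth et al. (2020). Dennis, Li and Smith (2021) cluster in one round when the local problems are well separated. Charles and Rush (2021) observe that averaged local updates need not form a gradient field. In physics, non-gradient couplings are known to counteract freezing (Crisanti and Sompolinsky, 1987), and our mechanism is in that spirit.

**Iterations that reuse data:** We use the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011), in the finite-sample form of Li and Wei (2022). Our scalar process is that of dynamical mean-field theory, which is rigorous for Lipschitz updates over bounded time (Celentano, Cheng and Montanari, 2021; Dandi et al., 2026). Li, Fan and Wei (2023) follow approximate message passing from a random start through three phases, and we divide the trajectory in the same way. The preprint arXiv:2612.23526 does so for Langevin algorithms, whose noise is supplied externally.

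**Organization.** Section 2 states the results and sketches the proof. Appendix A proves the main theorem, and Appendix B treats the baselines.

## 2 LocalKMeans on 2 symmetric clusters

**Assumption 2.1 (Initialization).** $\theta^{(0)}$ is uniform on the unit sphere and independent of the data.

Under this assumption $\rho_0$ is of order $d^{-1/2}$. The main difficulty is to reach a small constant overlap $\rho_*$. Call round $t$ a *search round* if $|\rho_0|,\dots,|\rho_t|\le\rho_*$ and $t\le(\log d)^{3/2}$.

Equation (6) below defines a constant $\lambda_L$, depending on $\mu,\gamma,L$. It is the factor by which one round would amplify a small overlap if the data were fresh and $m$ were infinite. For $L\ge2$ it exceeds $1+\mu^2$.

**Lemma 2.2 (Single-round progress).** Let $L\ge2$ and $1<\lambda<\lambda_L$. There are $\rho_*>0$ and $m_0$ such that the following hold for each $m\ge m_0$ under Assumption 2.1.

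(a) W.h.p., for every search round $t$ and every machine, $\theta^{(t+1)}$ is at distance at least $m^{-0.7}$ from the span of $\theta^\star$ and all centers that the machine has used before.

(b) For every $\iota>0$ there is $t_0$ such that, for large $d$, the following holds with probability at least $1-\iota$. We have $|\rho_{t_0}|\ge d^{-1/2}$, and $|\rho_{t+1}|\ge\lambda|\rho_t|$ for every search round $t\ge t_0$.

**Proof sketch.** Call the distance in (a) the *innovation* $\sigma$. It acts on the points as fresh Gaussian noise. Suppose points lie at their usual density within distance $\sigma$ of the decision boundary. Then about a fraction $\sigma$ of the labels is newly randomized, and the next center has innovation about $\sqrt\sigma$. Averaging over machines divides the innovation by $\sqrt m$.

For $L=1$ this gives the recursion $\sigma\mapsto\sqrt{\sigma/m}$, which settles at order $1/m$. A hyperplane has enough freedom to clear the data from a margin of that width. The density assumption can then fail, and the noise can die out.

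For $L\ge2$ the square root is taken at least twice before averaging. The recursion $\sigma\mapsto\sigma^{1/4}/\sqrt m$ settles at $m^{-2/3}$. We show that no center can distort the density at scale $m^{-3/4}$ on more than a small fraction of the machines. Hence the noise sustains itself, which gives (a).

For (b), we show that the inner products of a point with the successive centers obey a scalar recursion with memory. Part (a) implies that the recent memory coefficients are positive. So recent overlaps can only help the current one, and we may discard them in a lower bound. Old overlaps have bounded influence and are exponentially smaller than the current one. What remains is the contribution of the current round, which on most machines is nearly the same as with fresh data.

Once the overlap exceeds $\rho_*$, uniform convergence of $F$ finishes the argument.

**Theorem 2.3 (Final error).** Fix $\mu,\gamma,\varepsilon>0$ and $L\ge2$. There is $m_0=m_0(\mu,\gamma,L,\varepsilon)$ such that for each $m\ge m_0$, under Assumption 2.1, w.h.p.
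$$A^{(t)}\le\Phi(-\mu)+\varepsilon\qquad\text{for all }t\ge\frac{\log d}{2\log(1+\mu^2)}.$$

The proof allows $1+\mu^2$ to be replaced by any number in $(1,\lambda_L)$, with $m_0$ depending on that number.

### 2.1 Comparisons to Baselines

**Proposition 2.4.** Fix $\mu,\gamma>0$ and $m\ge1$, and let $L=1$. There is $c>0$ such that, under Assumption 2.1, w.h.p. $A^{(t)}\ge\frac12-o(1)$ for all $t\le d^{c}$.

The case $m=1$ covers Lloyd's without aggregation. Thus no constant SNR lets either baseline succeed in polylogarithmically many iterations. For LocalKMeans with enough machines, every positive SNR suffices.

Theorem 2.3 includes the range $\mu^4<\gamma$. In that range, for a random direction and random labels, no procedure can beat chance using one machine's data (Banks et al., 2018). So the benefit of local steps does not come from solving the local problems.

## 3 Conclusion

Splitting the data and taking a second local step changes the behavior of Lloyd's algorithm qualitatively. The disagreement between machines keeps the labels moving long enough for a weak signal to grow.

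Our result is limited to the symmetric two-cluster Gaussian model, so it does not by itself explain the CIFAR10 experiment. The proof also gives no practical value of $m_0$. It remains open whether two machines can suffice, and whether the effect extends to $K$ free centers, where our monotonicity argument does not apply.

## A Proofs for Section 2

Constants $c,C$ depend only on $\mu,\gamma,L,\lambda$. Constants $c_m,C_m$ may also depend on $m$. None depends on $d$, on the step, or on the window length $\tau$ used below.

Almost surely no inner product met by the algorithm is zero. Replacing a pair $(\mathbf x,z)$ by $(-\mathbf x,-z)$ then changes neither the centers nor $A^{(t)}$. We may therefore take the labels to be independent and uniform.

Write $X_i=y_ie^\top+W_i$. The entries of $y_i$ are independent copies of $Y=\mu Z+G$, where $Z$ is a uniform sign and $G$ is standard normal. The rows of $W_i$ are standard Gaussian in $e^\perp$ and independent of $y_i$. Put $\Lambda=\mathbb EY^2=1+\mu^2$.

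### A.1 Technical Lemmas

Let $G_0,G_1,\dots$ be independent standard normals, independent of $Y$. A parameter $p=(a_k,\sigma_{kj},r_{kj})$ defines the *scalar process*
$$H_k=a_kY+\sum_{j\le k}\sigma_{kj}G_j+\sum_{j<k}r_{kj}S_j,\qquad S_k=\operatorname{sign}H_k.\tag{2}$$
We call $H_k$ the field and $S_k$ the label. Put $\sigma_k=\sigma_{kk}$, $\bar H_k=H_k-\sigma_kG_k$ and $\Psi_k=\mathbb E[YS_k]$. The *response* $B_{kj}$ is the derivative of $\mathbb ES_k$ at $h=0$ when $h$ is added to $H_j$ and the later steps are recomputed.

**Lemma A.1.** Suppose $\sigma_0,\dots,\sigma_k>0$.

1. We have $|B_{kj}|\le1/\sigma_j$, $\;B_{kk}=2\sigma_k^{-1}\mathbb E\phi(\bar H_k/\sigma_k)$, and $\mathbb E[G_bS_k]=\sum_jB_{kj}\sigma_{jb}$.
2. $\Psi_k$ is $(\Lambda/\sigma_j)$-Lipschitz in $a_j$. At $a=0$ it vanishes and $\partial\Psi_k/\partial a_j=\Lambda B_{kj}$.
3. If $r_{k'j'}\ge0$ whenever $j\le j'<k'\le k$, then $S_k$ is nondecreasing in a shift of $H_j$. In particular $B_{kj}\ge0$.
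4. $B_{kj}$, $\mathbb E[S_jS_k]$, $\Psi_k$ and $\partial\Psi_k/\partial a_j$ are continuous in $p$.

*Proof.* Given $Y$, the labels are a bounded function of a shifted nondegenerate Gaussian vector. This function is almost everywhere continuous in $r$. Differentiating the Gaussian density gives smoothness in the shifts, the formula for $B_{kk}$, and item 4. Stein's lemma gives the formula for $\mathbb E[G_bS_k]$.

A shift $h$ of $H_j$ has no effect unless it changes $S_j$. Given $Y$, this has probability at most $|h|/(\sqrt{2\pi}\sigma_j)$. Changing $a_j$ by $h$ is the shift $hY$, and at $a=0$ the labels are independent of $Y$. This proves the rest of items 1 and 2. Item 3 follows by induction over the steps. ∎

We always have $a_0^2+\sigma_0^2=1$, so $H_0$ has unit variance given $Z$. Conditioning on $Z$ instead of $Y$ shows that $|B_{k0}|\le1$ and $B_{00}\ge c$. It also extends Stein's identity, item 3 and the continuity of the first three quantities in item 4 to $\sigma_0=0$.

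Given the earlier labels, $S_j$ is a halfspace in $2j+2$ variables. So as $p$ varies, $(S_0,\dots,S_k)$ takes at most $(n+1)^{(k+2)^2}$ patterns on $n$ sample rows. The VC dimension of $S_k$ is therefore at most $C(k+2)^3$. Write $\mathbb E_n$ for the empirical mean. We use three standard facts (van der Vaart and Wellner, 1996; Haussler, 1992).

- **(V1)** Multiply a class of sign or indicator functions having at most $n^V$ patterns by a fixed sub-Gaussian variable. Then $\sup_f|\mathbb E_nf-\mathbb Ef|\le\delta$, except with probability $Cn^Ve^{-c\delta^2n}$, for $\delta\le c$.
- **(V2)** If the class has VC dimension $V$, this supremum has mean at most $C\sqrt{V/n}$, and the product class is Donsker.
- **(V3)** For a fixed bounded nonnegative VC-subgraph class and fixed small $\delta,x>0$, every member satisfies $|\mathbb E_nf-\mathbb Ef|\le\delta(\mathbb Ef+x)$, except with probability $e^{-c'xn}$ for large $n$. Here $c'>0$ depends only on $\delta$ and the bound.

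### A.2 An exact representation of the iterates

Number the Lloyd steps $k=0,1,\dots$, so that round $t$ consists of steps $tL,\dots,tL+L-1$. We omit the machine index when possible.

A machine enters step $k$ with center $\theta_k=a_ke+q_k$, where $q_k\perp e$. It computes $s_k=\operatorname{sign}(X\theta_k)$ and $T(\theta_k)=a_k^+e+q_k^+$. Within a round, this output is $\theta_{k+1}$. At the end of a round, the outputs are averaged and divided by the norm $N$ of the average.

Apply Gram–Schmidt to $q_0,q_1,\dots$ and to $s_0,s_1,\dots$, obtaining $u_0,u_1,\dots$ and $v_0,v_1,\dots$. If a residual vanishes, choose the next basis vector by a fixed rule. Let $U_k$ and $V_k$ be the spans up to index $k$, and put
$$\sigma_{kj}=\langle q_k,u_j\rangle,\qquad\kappa_{kj}=\langle s_k,v_j\rangle/\sqrt n,\qquad\kappa_k=\kappa_{kk}.$$

First reveal the starting point and all $y_i$. At step $b$, reveal $Wu_b$ on all machines and then $W^\top v_b$ on all machines. The unrevealed block of each $W$ remains standard Gaussian. Fill in the already revealed directions with auxiliary Gaussians. This gives standard Gaussian vectors $g_b\in\mathbb R^n$ and $f_b\in e^\perp$, each independent of everything before it, such that
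$$Wu_b=\Pi_{V_{b-1}}^\perp g_b+\sum_{j<b}\langle f_j,u_b\rangle v_j,\qquad W^\top v_b=\Pi_{U_b}^\perp f_b+\sum_{j\le b}\langle g_j,v_b\rangle u_j.\tag{3}$$
Here $\Pi^\perp$ denotes projection onto the orthogonal complement. In particular, the rows $(y_\nu,g_{0,\nu},g_{1,\nu},\dots)$ are independent copies of $(Y,G_0,G_1,\dots)$, independent of the starting point.

Let $\mathcal E(K,\delta)$ be the event that the following hold on all machines, for all indices up to $K$.

- **(E1)** $\|X\|\le C\sqrt n$ and $\|g_b\|\le2\sqrt n$. Hence all centers have norm at most $C$, and $N\le C$.
- **(E2)** $|\langle v_j,g_b\rangle|\le\delta\sqrt n$ for $j<b$, and $|\langle u_{i',j},f_{i,b}\rangle|\le\delta\sqrt n$ for $j\le b$ and all $i,i'$. The Gram matrix of all the $f_{i,b}/\sqrt n$ is entrywise within $\delta$ of $\gamma I$.
- **(E3)** For every $p$ and $x$, the empirical means of $YS_k$, $G_bS_k$, $S_jS_k$ and $\mathbf 1\{|H_k|\le x\}$ are within $\delta$ of their expectations.

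By Gaussian tail bounds and (V1), this event fails with probability at most $C_m\exp(CK^2\log n-c\delta^2n)$.

**Lemma A.2 (One step).** Work on $\mathcal E(K,\delta)$ with $K^2\delta\le c_m$. Let $k<K$, and suppose that $\kappa_0,\dots,\kappa_{k-1}$ and $\sigma_1,\dots,\sigma_k$ are positive. There are unique numbers $r_{kj}$ with
$$X\theta_k=a_ky+\sum_{j\le k}\sigma_{kj}g_j+\sum_{j<k}r_{kj}s_j.$$
Thus every row follows (2) exactly. Compute $B_{kj}$ and $\Psi_k$ from (2) with this random parameter held fixed, and put $\xi_k=n^{-1/2}\sum_{b\le k}\kappa_{kb}f_b$. Then:

(a) $a_k^+=\Psi_k+O(\delta)$, and $q_k^+=\xi_k+\sum_{j\le k}B_{kj}q_j+O(K^2\delta)$ in norm.

(b) For $b<k$, $\;\sum_{j=b}^{k-1}r_{kj}\kappa_{jb}=\langle f_b,q_k\rangle/\sqrt n+O(K\delta)$.

(c) $\kappa_0=1$. For $k\ge1$, $\;B_{kk}\ge ce^{-C/\sigma_k^2}$ and $\kappa_k^2\ge c(\sigma_kB_{kk})^{1.04}-O(\delta)$.

(d) Within a round, $\sigma_{k+1}\ge\sqrt\gamma\,\kappa_k-O(K\delta)$. At an aggregation, on every machine,
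$$N\sigma_{k+1}\ge\frac{\sqrt\gamma}{m}\Big(\sum_i\kappa_{i,k}^2\Big)^{1/2}-C_mK\delta.$$

*Proof.* The first identity in (3) gives
$$Wq_k-\sum_j\sigma_{kj}g_j=\sum_{j\le k}\sigma_{kj}\sum_{b<j}\big(\langle f_b,u_j\rangle-\langle v_b,g_j\rangle\big)v_b.$$
The right side lies in the span of $s_0,\dots,s_{k-1}$, which defines $r_{kj}$. Taking the inner product with $v_b/\sqrt n$ and using (E2) gives (b).

By the second identity in (3), $q_k^+=n^{-1/2}\sum_b\kappa_{kb}W^\top v_b$ equals $\xi_k$ plus a vector in $U_k$. By (E2), the $u_j$-coordinate of that vector is $\langle g_j,s_k\rangle/n+O(K\delta)$. By (E3) and Stein's identity, this is $\sum_bB_{kb}\sigma_{bj}+O(K\delta)$. Together with $a_k^+=\langle y,s_k\rangle/n$, this proves (a).

Since $\|X\theta_k\|^2\le Cn$, (E3) and Markov's inequality give
$$\mathbb P(|\bar H_k|\le C)\ge3/4.\tag{4}$$
This proves the bound on $B_{kk}$.

Let $\ell$ be any linear combination of $S_0,\dots,S_{k-1}$. Its sign equals $S_{k+1}$ for a suitable parameter, so (E3) applies to it. Therefore
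$$\mathbb E_n(S_k-\ell)^2\ge\mathbb P(S_k\ne\operatorname{sign}\ell)-\delta\ge\mathbb E\,\Phi(-|\bar H_k|/\sigma_k)-\delta.$$
The minimum of the left side over $\ell$ is $\kappa_k^2$. The inequality $\Phi(-|x|)\ge c\phi(x)^{1.04}$ and Jensen's inequality finish (c).

For (d), pair $q_k^+$ with $f_k/\sqrt n$. By (E2), this test vector has squared norm $\gamma+O(\delta)$, its projection on $U_k$ is $O(K\delta)$, and its inner product with $\xi_k$ is $\gamma\kappa_k+O(K\delta)$. At an aggregation, pair the average with $\sum_i\omega_if_{i,k}/\sqrt n$, where $\omega$ is the unit vector proportional to $(\kappa_{i,k})_i$. This test vector is nearly orthogonal to every $U_{i,k}$, and the same computation applies. ∎

### A.3 Recent memory is positive

Iterate the equation for $q_k^+$ in Lemma A.2(a), together with the aggregations, dropping the error terms. Let $R_{kj}$ be the resulting coefficient of a machine's own $\xi_j$ in its $q_k$.

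This coefficient is a sum of products. Each factor is either a weight $1/(mN)$ or a response $B_{k'j'}$ of some machine, with $j<j'\le k'<k$. One of the products uses only diagonal responses.

**Lemma A.3.** Fix $m$, $\tau$ and $c_0>0$. On $\mathcal E(K,\delta)$, suppose that up to some step all $\sigma_j$ ($j\ge1$), $\kappa_j$, $B_{jj}$ and $N$ are at least $c_0$ on all machines. If $K^2\delta$ is small enough in terms of $m,\tau,c_0$, then up to that step
$$r_{kj}=\gamma R_{kj}+O_{m,\tau,c_0}(K^2\delta)>0\qquad\text{whenever }0<k-j\le\tau.$$

*Proof.* Fix a machine $i$ and a step $b$, and put $\psi(q)=\langle f_{i,b},q\rangle/\sqrt n$. By (E2),
$$\psi(q_{i',j})=O(K\delta)\ \ (j\le b),\qquad\psi(\xi_{i',j})=\gamma\kappa_{i,jb}\mathbf 1\{i'=i\}+O(K\delta).$$
Apply $\psi$ to Lemma A.2(a) for at most $\tau$ steps, starting at step $b$. All responses are bounded by Lemma A.1. So in each step the terms $q_j$ with $j\le b$ contribute $O_{c_0}(K^2\delta)$ in total. On machine $i$ we obtain
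$$\psi(q_k)=\gamma\sum_{j=b}^{k-1}R_{kj}\kappa_{jb}+O_{m,\tau,c_0}(K^2\delta)\qquad(0<k-b\le\tau).$$
Compare this with Lemma A.2(b) for $b=k-1,k-2,\dots$ in turn. The system is triangular with diagonal entries $\kappa_b\ge c_0$, which gives the stated expansion.

For positivity, induct on the lag $k-j$. If all $r$ of smaller lag are positive, every response occurring in $R_{kj}$ is nonnegative by Lemma A.1(3). The product of diagonal responses then bounds $R_{kj}$ below by a positive constant depending only on $m,\tau,c_0$. ∎

### A.4 A bounded number of steps

**Lemma A.4.** Fix $m$ and $K$, and start from a unit vector with overlap $a_0$. There is a deterministic parameter $p^*(a_0)$, continuous on $[-1,1]$, with the following properties. It has $\sigma_k>0$ for $k\ge1$, $r_{kj}>0$, $B_{kj}\ge0$ and $B_{kk}>0$. On $\mathcal E(K,\delta)$, every machine's parameter tends to $p^*(a_0)$ as $\delta\to0$, uniformly in $a_0$.

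The conclusion remains true if the step-0 labels are reversed on a fixed set of at most $\delta^2n$ rows per machine. The other rows still follow (2).

*Proof.* Regard $u_0$ and the $\xi_{i,k}$ as vectors in an abstract inner product space, with
$$\|u_0\|=1,\qquad u_0\perp\xi_{i,k},\qquad\langle\xi_{i,j},\xi_{i',k}\rangle=\gamma\,\mathbb E[S_jS_k]\,\mathbf 1\{i=i'\}.$$
Start from $q_0=\sqrt{1-a_0^2}\,u_0$. Generate $a_k$ and $q_k$ by Lemma A.2(a) without errors, $\sigma_{kj}$ by Gram–Schmidt, and $r_{kj}=\gamma R_{kj}$. This defines $p^*$, which is the same on all machines.

The arguments for Lemma A.2(c,d) and Lemma A.3 apply with $\delta=0$ and give the positivity claims. So each step of the recursion is a continuous function of the earlier ones. The true iterates satisfy the same relations with errors tending to zero, by (E2), (E3) and Lemmas A.2 and A.3. Induction on $k$ and compactness give uniform convergence.

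Reversing labels on a fixed set leaves (3) valid. By (E1) and Cauchy–Schwarz, it changes the empirical means used above by $O(\delta)$. ∎

Consider the first round under $p^*(a_0)$, before normalization. Put $a_L=\Psi_{L-1}$, $\alpha_0=1$ and $\alpha_{k+1}=\sum_jB_{kj}\alpha_j>0$. A machine's output is
$$\bar F(\theta):=a_Le+\alpha_Lq_0$$
plus a bounded linear combination of its $\xi_j$. We claim that
$$a_L>\alpha_La_0\qquad\text{if }a_0>0.\tag{5}$$
Indeed, Stein's lemma in the Gaussian part of $Y$ gives $a_{k+1}=\mu\,\mathbb E[ZS_k]+\sum_jB_{kj}a_j$. If $a_0,\dots,a_k>0$, then $\mathbb E[ZS_k]>0$. To see this, note that it would vanish without the shifts $\mu a_jZ$. By Lemma A.1(3), adding them cannot decrease it, and the last shift increases it strictly. Induction gives (5).

At $a_0=0$ all $a_k$ vanish. Write $B^\circ,r^\circ,\alpha^\circ$ for the first-round quantities in this case, and define
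$$\beta_0=1,\qquad\beta_{k+1}=\Lambda\sum_{j\le k}B^\circ_{kj}\beta_j,\qquad\lambda_L=\beta_L/\alpha_L^\circ.\tag{6}$$
Both $\beta_L$ and $\alpha_L^\circ$ are sums over increasing paths from $0$ to $L$. In $\beta_L$, each jump carries an extra factor $\Lambda$. The path with $L$ jumps has positive weight, so $\lambda_L>\Lambda$ for $L\ge2$.

### A.5 Most machines are typical at every center

We now describe the points near the decision boundary. In this subsection, indices $0\le j\le l<L$ refer to steps within one round.

Reverse the label at step $j$ and propagate the change using $r^\circ$:
$$S_j'=-S_j,\qquad H_k'=H_k+\sum_{j\le b<k}r^\circ_{kb}(S_b'-S_b),\qquad S_k'=\operatorname{sign}H_k'\quad(j<k\le l).$$
Call a row *$\zeta$-stable* if $|Y|\le1/\zeta$ and $|H_k|,|H_k'|\ge\zeta$ for $j<k\le l$. Let $\mathsf P^\zeta$ be the event that the row is $\zeta$-stable and $S_l'\ne S_l$. Let $\mathsf N^\zeta$ be the event that it is $\zeta$-stable and $S_l'=S_l$. Let $\Omega$ be the sure event.

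For a weight $\upsilon\in\{1,Y\}$, an event $E$ and a width $x>0$, define the *slab functional*
$$D_j(\upsilon,E,x)=\frac2x\,\mathbb E\big[|\upsilon|\,\mathbf 1\{0<H_j/\upsilon<x\}\,\mathbf 1_E\big].$$
Integrating over $G_j$ first gives
$$D_j(\upsilon,E,x)=2\int_0^1\mathbb E\Big[\Big(\frac{\upsilon^2}{\sigma_j}\,\phi(G_j)\,\mathbf 1_E\Big)\Big|_{G_j=(\upsilon xh-\bar H_j)/\sigma_j}\Big]\,dh.\tag{7}$$

We use the four pairs $(\upsilon,E)=(1,\Omega),(1,\mathsf P^\zeta),(1,\mathsf N^\zeta),(Y,\mathsf P^\zeta)$. In (7), $S_j=\operatorname{sign}\upsilon$, and under $p^*(0)$ the other fields have no atoms. By dominated convergence, $D_j$ has a limit $D_j^\circ(\upsilon,E)$ as $(p,x)\to(p^*(0),0)$. By the definition of the responses, and since $Y$ is independent of the fields under $p^*(0)$, the four limits tend as $\zeta\to0$ to
$$B_{jj}^\circ,\qquad B_{lj}^\circ,\qquad B_{jj}^\circ-B_{lj}^\circ,\qquad\Lambda B_{lj}^\circ.\tag{8}$$

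Let $\hat D_j$ be the empirical slab functional of a machine's actual rows, with $Y=y_\nu$ and $H_l=(X\theta_l)_\nu$. Fix $\eta,x_0>0$ and put $x_1=m^{-3/4}$. Call a machine *typical at $\theta$* if the round started from $\theta$ satisfies both of the following:

- $|a_l|\le x_0$ for all $l<L$.
- $|\hat D_j(\upsilon,E,x)-D_j^\circ(\upsilon,E)|\le\eta$ for all $x\in[x_1,x_0]$, all $j\le l<L$, all four pairs, and all $\zeta\ge\eta$ with $1/\zeta$ an integer.

**Lemma A.5 (Uniformity).** For each small $\eta>0$ there are $x_0\le\eta^3$ and $\rho_*\le\eta$ with the following property. For each $\eta'>0$ and $m\ge m_0(\eta,\eta')$, w.h.p., simultaneously for all unit vectors $\theta$:

(a) $\|F(\theta)-\bar F(\theta)\|\le\eta'$.

(b) If $|\langle\theta,e\rangle|\le\rho_*$, at least $(1-\eta)m$ machines are typical at $\theta$.

*Proof.* Choose $x_0$ and a neighborhood of $p^*(0)$ on which $|a_l|\le x_0$, and on which $|D_j-D_j^\circ|\le\eta/2$ for $x\le x_0$ and each of the finitely many functionals. Choose $\rho_*\le x_0$ so that $p^*(a_0)$ is interior to this neighborhood whenever $|a_0|\le2\rho_*$. Below, $\delta$ is small in terms of these choices and $\eta'$, and then $m$ is large.

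*Reduction to finitely many rounds.* Take an $m^{-10}$-net of the sphere, of size $e^{Cn\log m}$. Let $\theta'$ be the net point nearest to $\theta$. W.h.p. all $\|X_i\|\le C\sqrt n$. So on each machine, all but $Cnm^{-10}$ rows satisfy $|\langle\mathbf x,\theta-\theta'\rangle|\le m^{-5}$.

For fixed $\theta'$ and $C_1\ge3$, the probability that more than $C_1n$ of the $mn$ rows have $|\langle\mathbf x,\theta'\rangle|\le m^{-5}$ is at most $m^{-4C_1n}$. For large $C_1$ this survives a union bound over the net. Hence w.h.p. the set $J$ of rows labeled differently by $\theta$ and $\theta'$ always has size at most $Cn$.

From its first labels onward, the round started at $\theta$ is exactly the round started at $\theta'$ with the step-0 labels reversed on $J$. Let $\omega$ range over a $\frac12$-net of the sphere. There are at most $e^{Cn\log m}$ triples $(\theta',J,\omega)$.

*One triple.* All but $Cm^{0.9}$ machines contain at most $nm^{-0.9}\le\delta^2n$ rows of $J$. Apply Lemma A.4 to each such machine alone, with $K=L$. Declare the machine *failed* unless the following three events hold:

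- $\mathcal E(L,\delta)$ holds.
- $|\langle\omega,f_b\rangle|\le\delta\sqrt n$ for $b<L$.
- The conclusion of (V3) holds at level $x_1$, uniformly in $p$ and $x\ge0$, for the slab functions and the strips $\{|H_0-x\upsilon|\le m^{-5}\}$.

The slab functions are bounded by $1/\eta$. They form VC-subgraph classes by the pattern count in Section A.1.

Failures are independent across machines. Each has probability at most $e^{-c'x_1n}$, where $c'$ does not depend on $m$. So more than $\delta m$ machines fail with probability at most $2^m\exp(-c'\delta m^{1/4}n)$. For large $m$, this survives the union bound over triples.

*Conclusion.* On a machine that has not failed, the output paired with $\omega$ tends to $\langle\omega,\bar F(\theta')\rangle$ as $\delta\to0$. The other machines form a fraction at most $\delta+Cm^{-0.1}$ and have bounded outputs. Maximizing over $\omega$ and using the continuity of $\bar F$ gives (a).

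In case (b), a machine that has not failed has its parameter in the chosen neighborhood. For $x\ge x_1$, the empirical slab functional of its scalar process is within $C\delta$ of $D_j$. It differs from $\hat D_j$ only through rows in $J$, rows whose first field moved by more than $m^{-5}$, and rows in the two strips along the faces of the slab. These contribute at most $C(m^{-0.15}+\delta)/\eta$. So the machine is typical. ∎

### A.6 Proof of Lemma 2.2(a)

From now on take $K=\lceil\log^2d\rceil$ and $\delta=d^{-1/3}$, so that $K^2\delta\to0$. Work on $\mathcal E(K,\delta)$ for the actual trajectory, with the slab functions of every round added to (E3). Work also on the event of Lemma A.5, with $\eta'\le\eta$. Both events hold w.h.p.

The symbol $o_\eta(1)$ denotes a quantity bounded by a function of $\eta$ that tends to zero with $\eta$. The bound is required only for $m$ large given $\eta$, and $d$ large given $m$. In a search round, Lemma A.5(a) gives $N=\alpha_L^\circ+o_\eta(1)$.

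Below, $D_j$ refers to the scalar process of the machine's *entire* history, with $j$ counted from the start of the current round.

**Lemma A.6 (Thin slabs).** Consider a typical machine in a search round, and suppose $\sigma_j\ge m^{-0.7}$. Then for all $0<x\le x_0$,
$$|D_j(1,\Omega,x)-B_{jj}^\circ|\le2\eta,\qquad D_j(\upsilon,E^{\zeta/2},x)\ge D_j^\circ(\upsilon,E^\zeta)-2\eta.$$
The second bound applies to the three pairs with $E\in\{\mathsf P,\mathsf N\}$. The first bound requires the representation only up to step $j$, and the second up to step $l$.

*Proof.* For $x\ge x_1$, use typicality and (E3).

For $x<x_1$, compare the integrands of (7) at widths $x$ and $x_1$. The value of $G_j$ moves by at most $|\upsilon|x_1/\sigma_j\le m^{-0.05}/\eta$, and $S_j$ does not change. On a $\zeta$-stable row, the later fields move by at most $Cm^{-0.05}/\eta<\zeta/2$, so no later label changes. Thus $E^\zeta$ at width $x_1$ implies $E^{\zeta/2}$ at width $x$.

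If $|G_j|\le\log m$, the factor $\phi(G_j)/\sigma_j$ changes by a ratio tending to one as $m\to\infty$. Otherwise both of its values are at most $m^{0.7}\phi(\log m-1)$, which tends to zero. ∎

We now show by induction that every search round starts with $\sigma\ge m^{-0.7}$ on all machines, and passes this bound to the next round. It holds in round $0$.

On a typical machine with $\sigma_l\ge m^{-0.7}$, Lemma A.6 gives $B_{ll}\ge c$ when $\eta$ is small. Lemma A.2(c,d) then gives $\kappa_l\ge c\sigma_l^{0.52}$ and, within the round, $\sigma_{l+1}\ge c\sigma_l^{0.52}$. Hence $\sigma_l\ge m^{-0.37}$ for $1\le l<L$.

Because $L\ge2$, this applies to $l=L-1$. So $\kappa_{L-1}\ge cm^{-0.193}$ on at least half the machines. By Lemma A.2(d), the next round starts with
$$\sigma\ge c\,m^{-1/2}\,m^{-0.193}\ge m^{-0.7}.$$

On the other machines, apply Lemma A.2(c,d) at most $L$ times, starting from $\sigma\ge m^{-0.7}$. This shows that the representation remains valid, and that on all machines in all search rounds,
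$$\sigma_k,\ \kappa_k,\ B_{kk}\ \ge\ c_m.\tag{9}$$
The constant does not deteriorate with time, because each aggregation restores the bound $m^{-0.7}$. This proves Lemma 2.2(a). ∎

By (9), Lemma A.3 applies throughout the search rounds, for any fixed $\tau$, once $d$ is large.

### A.7 Single-step progress

**Lemma A.7.** On a typical machine in a search round, the within-round coefficients satisfy $B_{lj}=B_{lj}^\circ+o_\eta(1)$ and $r_{lj}=r_{lj}^\circ+o_\eta(1)$.

Moreover, fix $\tau\ge L$ and let $k=tL+l$ be a step of a search round. Suppose that a machine has $a_j\ge0$ for $k-\tau\le j\le k$, and put $\Delta_k=C_m\sum_{j<k-\tau}|a_j|$. Then
$$\Psi_k\ge c_ma_k-\Delta_k.\tag{10}$$
If the machine is typical, then also
$$\Psi_k\ge\sum_{j\le l}\big(\Lambda B_{lj}^\circ-o_\eta(1)\big)_+\,a_{tL+j}-\Delta_k.\tag{11}$$

*Proof.* For the first claim, induct on $l$. Suppose that $r_{kb}=r_{kb}^\circ+o_\eta(1)$ for within-round indices $k\le l$. Fix $\zeta$. For small $\eta$, on a $(\zeta/2)$-stable row, a reversed label propagates in the same way under $r$ as under $r^\circ$. Since $r>0$ within the round,
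$$D_j(1,\mathsf P^{\zeta/2},0+)\le B_{lj}\le D_j(1,\Omega,0+)-D_j(1,\mathsf N^{\zeta/2},0+).$$
Apply Lemma A.6, let $\eta\to0$, and then let $\zeta\to0$ using (8). This gives $B_{lj}=B_{lj}^\circ+o_\eta(1)$. Within a round, $R_{l+1,j}$ is a fixed polynomial in the responses up to step $l$. Lemma A.3 therefore completes the induction.

For the inequalities, set $a_k,a_{k-1},\dots,a_0$ to zero in this order, keeping $\sigma$ and $r$ fixed. At the end $\Psi_k=0$.

When $a_j$ is removed, the earlier coefficients are still intact. So $S_j$ changes exactly on the slab $\{0<H_j/Y<a_j\}$ of the *original* process, up to a null set. If $j\ge k-\tau$, Lemmas A.3 and A.1(3) show that $\Psi_k$ decreases by
$$a_j\,D_j(Y,E,a_j)\ge0.$$
Here $E$ is the event that the reversal reaches step $k$ when $a_{j+1}=\dots=a_k=0$.

For $j=k$ we have $E=\Omega$. Then (4), (7) and (9) give $D_k(Y,\Omega,a_k)\ge c_m$.

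Now let $j$ belong to the current round, on a typical machine. On $(\zeta/2)$-stable rows, each removed term has size at most $2x_0/\zeta$. So for fixed $\zeta$ and small $\eta$, we have $E\supseteq\mathsf P^{\zeta/2}$. Lemma A.6 and (8) give the coefficients in (11).

For $j<k-\tau$, the Lipschitz bound in Lemma A.1 and (9) show that the total change is at most $\Delta_k$. ∎

### A.8 Proof of Lemma 2.2(b)

Fix $\eta$ so small that
$$\frac{(1-\eta)(\beta_L-o_\eta(1))}{\alpha_L^\circ+o_\eta(1)}\ge\lambda.\tag{12}$$

**The first rounds.** Let $d\to\infty$ with the number of steps fixed. By Lemma A.4, all parameters converge in probability to $p^*(0)$ for $m$ machines. In this paragraph and the next, $B$ and $N$ denote the limits.

Any fixed round is w.h.p. a search round. So the limits satisfy $0\le B_{kj}\le C_m$, $B_{kk}\ge c_m$ and $N=\alpha_L^\circ+o_\eta(1)$. Within a round they satisfy $B=B^\circ+o_\eta(1)$, since some machine is typical.

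We have $a_k^+=\Psi_k+(\mathbb E_n-\mathbb E)[YS_k]$. Linearize the first term by Lemma A.1(2,4). In the second, (V2) lets us replace the random parameter by its deterministic limit, with error $o_{\mathbb P}(n^{-1/2})$. It follows that any finitely many of the variables $\sqrt d\,a_{i,k}$ converge jointly in law to the solution of
$$\chi_{i,0}=\mathcal Z,\qquad\chi_{i,k}^+=\Lambda\sum_{j\le k}B_{kj}\chi_{i,j}+\mathcal Z_{i,k},$$
with averaging and division by $N$ at aggregations. The $\mathcal Z_{i,k}$ are centered Gaussians of variance $\gamma\Lambda$. The variable $\mathcal Z\sim\mathcal N(0,1)$ comes from the initialization and is independent of them.

**The overlap acquires a sign.** Let $P_k$ solve this system with $\mathcal Z=1$ and all $\mathcal Z_{i,k}=0$. Positivity and (12) give $P_{k+1}\ge c_mP_k$ and $P_{(t+1)L}\ge\lambda P_{tL}$. Hence
$$P_j\le C_m\lambda^{-(k-j)/L}P_k\quad(j\le k),\qquad P_{k+1}\le C_mP_k.\tag{13}$$

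We claim that the ratios $\chi_{i,k}/P_k$ converge almost surely to a common nonzero limit. Each ratio is a convex combination of earlier ratios plus a noise term. The noise terms are almost surely absolutely summable, so the ratios are bounded. By (13), the total weight at lags beyond $h$ is at most $C_m\lambda^{-h/L}$. The machine's preceding ratio has weight at least $c_m$, and at an aggregation this holds for every machine's preceding ratio.

Take a sequence of ratios tending to their limit superior $\chi_\infty$. Their immediate predecessors must also tend to $\chi_\infty$, because the rest of each combination is asymptotically at most $\chi_\infty$. Going backward through an aggregation reaches all machines. So there are arbitrarily long and late stretches in which all ratios are arbitrarily close to $\chi_\infty$.

After such a stretch of length $h$, consider the minimum of the ratios since the stretch began. It can fall in total by at most $C_m\lambda^{-h/L}\sup|\chi_{i,k}/P_k|$, plus a tail of the noise series. This proves convergence.

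By linearity, $\chi_\infty$ equals $\mathcal Z$ plus a variable independent of $\mathcal Z$. So it is almost surely nonzero, as claimed.

**Unrolling the recursion.** Fix $\iota>0$. By (V2), Markov's inequality and a union bound, for large $M$ we have
$$|a_{i,k}^+-\Psi_{i,k}|\le M(k+2)^3/\sqrt d\tag{14}$$
on all machines and in all steps of search rounds, with probability at least $1-\iota/4$.

Enlarge $M$ so that $\sup|\chi_{i,k}/P_k|<M$ and $|\chi_\infty|>2/M$, with probability at least $1-\iota/4$. Put $M'=C_mM^2$ with $C_m$ large. Next choose $\tau$ large, and then $t_0$ large.

Consider the three conditions
$$\rho_t\ge\frac{\lambda^t}{M\sqrt d},\qquad a_{i,j}\ge0\ \ (tL-\tau\le j\le tL),\qquad|a_{i,j}|\le M'\lambda^{\lceil j/L\rceil-t}\rho_t\ \ (j\le tL).\tag{15}$$
By the claim, (13) and convergence in law, they hold at $t=t_0$ for $e$ or for $-e$. For large $d$, they do so together with (14) and our standing events with probability at least $1-\iota$. The two signs are symmetric, so assume that they hold for $e$.

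Suppose (15) holds at a search round $t\ge t_0$. In each step of this round,
$$\Delta_k\le C_mM'\lambda^{-\tau/L}\rho_t,\qquad|a_k^+-\Psi_k|\le M^2(k+2)^3\lambda^{-t}\rho_t.$$
By the choice of $\tau$ and $t_0$, both are as small a multiple of $\rho_t$ as we wish, given $m$.

Applying (10) step by step gives $a_k^+\ge c_ma_k/2>0$ on every machine. Applying (11) step by step shows that each typical machine outputs an overlap of at least $(\beta_L-o_\eta(1))\rho_t$. Averaging and using (12) gives $\rho_{t+1}\ge\lambda\rho_t$.

The chain of inequalities $a_k^+\ge c_ma_k/2$ also gives $a_{i,k}\le C_m\rho_{t+1}\le M'\rho_{t+1}$ for every machine and every step of the round. So (15) holds at $t+1$. Taking $t_0$ with $\lambda^{t_0}\ge M$ completes the proof. ∎

### A.9 Final statistical error

We now prove Theorem 2.3. Choose $\Lambda<\lambda<\lambda_L$, and take $\rho_*$ from Lemma 2.2. With probability at least $1-\iota$, some round
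$$t\le\frac{\log d}{2\log\lambda}+t_0+1$$
has $|\rho_t|>\rho_*$. By symmetry, assume $\rho_t>\rho_*$.

If $\theta$ has overlap $a_0\in[0,1]$, then $\bar F(\theta)/\|\bar F(\theta)\|$ has overlap
$$\bar\rho(a_0)=\frac{a_L}{\sqrt{a_L^2+\alpha_L^2(1-a_0^2)}}.$$
This function is continuous. By (5), it satisfies $\bar\rho(a)>a$ on $(0,1)$ and $\bar\rho(1)=1$, and its denominator is bounded below. Lemma A.5(a) gives $|\rho_{t+1}-\bar\rho(\rho_t)|\le C\eta'$ in every later round.

Fix $\varepsilon'>0$. Choose $\eta'$ so that $C\eta'\le\varepsilon'$ and $\bar\rho(a)-a\ge2C\eta'$ on $[\rho_*,1-\varepsilon']$, and enlarge $m_0$ accordingly. After a bounded number of further rounds, $\rho_t\ge1-2\varepsilon'$, and this persists forever.

For any $x>0$, the fraction of points labeled differently by $\theta^{(t)}$ and by $e$ is then at most
$$\mathbb P(|Y|\le x)+C\varepsilon'/x^2+o(1).$$
The labels given by $e$ have error $\Phi(-\mu)+o(1)$. Choosing $x$ and then $\varepsilon'$ small gives $A^{(t)}\le\Phi(-\mu)+\varepsilon$.

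Since $\lambda>\Lambda$, the total number of rounds is at most $\log d/(2\log\Lambda)$ for large $d$. Finally, $m_0$ does not depend on $\iota$, which was arbitrary. ∎

## B Proof of Proposition 2.4

In this appendix, constants may depend on $m$. Pool the data as $X=\mu ze^\top+W$, where $W$ is a standard Gaussian $mn\times d$ matrix and $z$ is uniform. Use the unnormalized iterates $s_k=\operatorname{sign}(X\theta_k)$ and $\theta_{k+1}=X^\top s_k/(mn)$, for $k\le K=\lfloor d^c\rfloor$ with $c\le1/10$.

**Few label changes.** For $k\ge1$,
$$\langle\theta_{k+1},\theta_k\rangle=\frac{\|X\theta_k\|_1}{mn}\ge\frac{\langle s_{k-1},X\theta_k\rangle}{mn}=\|\theta_k\|^2.$$
So $\|\theta_{k+1}-\theta_k\|^2\le\|\theta_{k+1}\|^2-\|\theta_k\|^2$, and w.h.p. these terms sum to at most $C$.

A Gaussian small-ball bound and a union bound show that w.h.p. $\|X^\top\Delta\|^2\ge c'd\|\Delta\|^2$ for all $\Delta\in\{0,\pm2\}^{mn}$, for a small constant $c'$. Hence there are at most $Cd$ label changes in total. The sequence $(s_0,\dots,s_K)$ therefore lies w.h.p. in a deterministic set of size $K^{Cd}$.

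**Revealing the data.** Put $u_0=\theta_0$. After revealing $Xu_b$, run the algorithm until it produces a label vector outside $V_{b-1}$. Its normalized residual is $v_b$. Reveal $X^\top v_b$, and let $u_{b+1}$ be its normalized component orthogonal to $U_b$. Stop at step $K$.

As in (3), the trajectory is a function of $\theta_0$ and the observations
$$\tilde g_b=\mu\langle e,u_b\rangle z+g_b,\qquad\tilde f_b=\mu\langle z,v_b\rangle e+f_b.$$
Here $g_b\in\mathbb R^{mn}$ and $f_b\in\mathbb R^d$ are independent standard Gaussian vectors, extended by independent copies up to index $K$. Since $u_{b+1}$ is proportional to $\Pi_{U_b}^\perp\tilde f_b$, w.h.p. for all $b$,
$$|\langle e,u_{b+1}\rangle|\le C\big(|\langle z,v_b\rangle|+\log d\big)/\sqrt d.\tag{16}$$

Let $\mathbb Q$ be the law under which each $\langle\tilde f_b,e\rangle$ is replaced by an independent uniform variable on $[-d,d]$. On an event of high probability, the true law has density at most $(2d)^{K+1}$ with respect to $\mathbb Q$.

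Under $\mathbb Q$, given the observations up to $\tilde g_b$, the true labels are independent with mean vector $\tanh h_b$, where $h_b=\mu\sum_{j\le b}\langle e,u_j\rangle\tilde g_j$. Hoeffding's inequality and the density bound give, w.h.p. for all $b$,
$$|\langle z-\tanh h_b,v_b\rangle|\le\sqrt K\log d.$$

**Bounding the growth.** Put $\omega_b=\|\Pi_{U_b}e\|$ and $\Gamma_b^2=\sum_{j\le K}\langle g_j,v_b\rangle^2$. As long as $\omega_b\le d^{-1/4}$, we have $\|h_b\|_\infty\le Cd^{-1/5}\log d$, and so $\|\tanh h_b-h_b\|\le1$. Also,
$$|\langle h_b,v_b\rangle|\le\mu^2\omega_b^2|\langle z,v_b\rangle|+\mu\omega_b\Gamma_b.$$
Therefore
$$|\langle z,v_b\rangle|\le C\big(\omega_b\Gamma_b+\sqrt K\log d\big).\tag{17}$$
Combining this with (16) gives
$$\omega_{b+1}^2\le(1+C\Gamma_b^2/d)\,\omega_b^2+CK\log^2d/d.$$

Let $V$ be the span of $s_0,\dots,s_K$. Then $\sum_b\Gamma_b^2=\sum_j\|\Pi_Vg_j\|^2$. For a fixed label sequence, this is chi-squared with at most $(K+1)^2$ degrees of freedom. A union bound over the $K^{Cd}$ sequences gives $\sum_b\Gamma_b^2\le Cd\log K$ w.h.p.

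Since $\omega_0^2\le\log^2d/d$ w.h.p., the recursion gives $\omega_b^2\le K^C\log^2d/d$. For small $c$ this is below $d^{-1/2}$, so the condition on $\omega_b$ is never violated. Summing the squares in (17) gives $\|\Pi_Vz\|^2=o(d)$. Hence $|\langle z,s_k\rangle|=o(mn)$ uniformly over $k\le K$, which proves the proposition. ∎
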